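# A SHARP DIMENSION THRESHOLD FOR LAST ITERATE CONVERGENCE OF SAME-BATCH SHARPNESS-AWARE MINIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sharpness-Aware Minimization (SAM) usually computes both gradients of a step on the same mini-batch. We ask how smooth the sample losses on $\mathbb R^d$ must be for the gradient at the last iterate to vanish almost surely. Under the assumptions of Nam et al. (2023), continuous sample gradients that are Lipschitz in $p$-th mean, $p\ge1$, suffice if and only if $d\le2$ or $p>d-1$. In particular, mean-squared smoothness is insufficient from dimension three on. In the insufficient range, no prescribed schedule of positive radii and batch sizes helps: for noise bounded by $\sigma$, the worst-case lower limit of the gradient norm is exactly $\sigma$.

## 1 OVERVIEW

We study the stochastic optimization problem

$$\min_{x\in\mathbb R^d} f(x),\qquad f(x)=\mathbb E\,\ell(x),\tag{1}$$

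where $\ell$ is a random loss. At iteration $t$, SAM (Foret et al., 2021) forms the average $\ell_t$ of $m_t$ fresh independent copies of $\ell$ and uses it twice:

$$x_{t+\frac12}=x_t+\rho_t\Phi(\nabla\ell_t(x_t)),\qquad x_{t+1}=x_t-\eta_t\nabla\ell_t(x_{t+\frac12}).\tag{2}$$

Here $\Phi(g)=g/\|g\|$ and $\Phi(0)=0$. Taking $\Phi(g)=g$ gives the unnormalized variant, USAM (Andriushchenko & Flammarion, 2022).

Nam et al. (2023) state that stochastic SAM satisfies $\nabla f(x_t)\to0$ almost surely. Their hypotheses require only $f$ to be smooth, but their proof also uses smoothness of each batch loss.[^1] Oikonomou & Loizou (2025) assume explicitly that every sample is smooth. Between these two requirements lies smoothness on average:

$$\big(\mathbb E\|\nabla\ell(x)-\nabla\ell(y)\|^p\big)^{1/p}\le L\|x-y\|\quad\text{for all }x,y.\tag{$S_p$}$$

The case $p=2$ is the usual condition under which variance-reduced methods reuse a batch at two points (Fang et al., 2018; Arjevani et al., 2023). SAM differs from those methods because its second point depends on the batch.

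The closest negative result we know is due to Yoon & Loizou (2026, Proposition 3.2). They give a monotone variational inequality with bounded variance and non-Lipschitz samples on which same-sample extragradient fails from a set of initial points of positive measure. For SAM, the error floors of Si & Yun (2023) concern a fixed radius and shrink with it.

Here we determine exactly when $(S_p)$ suffices, including the critical exponent. Our counterexamples have convex $f$ and infinitely differentiable samples, and they exist however fast the radii decay or the batches grow.

[^1]: Appendix A discusses this point and the sources of our techniques.

## 2 LAST ITERATE CONVERGENCE AND DIVERGENCE OF SAM

A *problem* is a random $C^1$ function $\ell$ with $\mathbb E\ell=f$ and $\mathbb E\nabla\ell=\nabla f$. The initial point and the sequences $\eta_t>0$, $\rho_t>0$, $m_t\ge1$ are deterministic. The batches before time $t$ generate $\mathcal F_t$. We use the assumptions of Nam et al. (2023):

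**(A.1)** $\|\nabla f\|\le G$ everywhere.

**(A.2)** $\nabla f$ is $L$-Lipschitz.

**(A.3)** $f\ge f^*$ for some real $f^*$.

**(A.4)** $\mathbb E\|\nabla\ell(x)-\nabla f(x)\|^2\le A(f(x)-f^*)+B\|\nabla f(x)\|^2+C$ for every $x$.

**(A.5)** $\sum_t\eta_t=\infty$, $\sum_t\eta_t^2<\infty$ and $\sum_t\rho_t^2<\infty$.

Let $\mathcal T$ be the unit sphere for SAM and the closed unit ball for USAM. Its dimension is

$$k=d-1\ \text{ for SAM},\qquad k=d\ \text{ for USAM}.$$

Throughout, $1\le p<\infty$ and $[X]_p=(\mathbb E\|X\|^p)^{1/p}$. Convergence rests on a classical maximal inequality of Kolmogorov type.

**Lemma 1.** *If $(S_p)$ holds and either $k\le1$ or $p>k$, then for all $x$ and $\rho>0$,*

$$\mathbb E\sup_{u\in\mathcal T}\|\nabla\ell_t(x+\rho u)-\nabla\ell_t(x)\|\le c_{d,p}L\rho .$$

Our main result is that SAM can diverge in every case this lemma leaves out.

**Theorem 1.** *Consider SAM with any schedule satisfying (A.5).*

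*(a) If $d\le2$ or $p>d-1$, then $\nabla f(x_t)\to0$ almost surely on every problem satisfying (A.1)–(A.4) and $(S_p)$.*

*(b) If $d\ge3$, $p\le d-1$ and $\sup_tm_t<\infty$, there is a problem satisfying (A.1)–(A.4) and $(S_p)$, with convex $f$, $C^\infty$ samples and bounded variance, such that for every $x_0$,*

$$\limsup_{t\to\infty}f(x_t)=\infty\quad\text{and}\quad\limsup_{t\to\infty}\|\nabla f(x_t)\|\ge1\quad\text{almost surely}.$$

One might hope that bounded noise or growing batches restore convergence. However, from a given initial point, noise of arbitrarily small variance can steer the algorithm along a prescribed path, whatever the batch sizes.

**Theorem 2.** *Consider SAM or USAM with $k\ge2$ and arbitrary $\eta_t,\rho_t,m_t$. Let $f\in C^\infty(\mathbb R^d)$, let $(z_t)$ be a sequence in $\mathbb R^d$, and put*

$$y_t=z_t+\rho_t\Phi(\nabla f(z_t)),\qquad V_t=(z_t-z_{t+1})/\eta_t .$$

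*Suppose that $z_0,y_0,z_1,y_1,\dots$ are distinct and tend to infinity. For every $\delta\in(0,1)$ there is a problem $\ell=f+h$ with $C^\infty$ samples such that, for all $x$,*

$$[\nabla h(x)]_k+[\nabla^2h(x)]_k\le\delta,\qquad\|\nabla h(x)\|\le\delta+\sup_t\|V_t-\nabla f(y_t)\|,$$

*and the run from $x_0=z_0$ satisfies $\mathbb P(x_t=z_t\text{ for all }t)\ge1-\delta$.*

**Corollary 2.1.** *Fix SAM or USAM, a schedule satisfying (A.5), arbitrary batch sizes and $\sigma>0$. Consider all initial points and all problems satisfying (A.1)–(A.3), $(S_p)$ and $\|\nabla\ell-\nabla f\|\le\sigma$. Let $\gamma^*$ be the supremum of those $\gamma$ for which one of these runs has $\liminf_t\|\nabla f(x_t)\|\ge\gamma$ with positive probability. Then*

$$\gamma^*=\begin{cases}0&\text{if }k\le1\text{ or }p>k,\\ \sigma&\text{otherwise.}\end{cases}$$

Thus, in the plane, mean-squared smoothness suffices for SAM but not for USAM.

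The examples so far depend on the schedule. In higher dimension, a single problem defeats a whole range of schedules.

**Theorem 3.** *Let $d>p\ge2$. There is a problem with $f(x)=\sqrt{1+\|x\|^2}$, $C^\infty$ samples, bounded variance and $(S_p)$ that has the following property. Run SAM from any $x_0$, with bounded batch sizes and any schedule such that, for some $\gamma<d/p-1$ and all large $t$,*

$$\eta_t\le1,\qquad\rho_t\le1,\qquad\eta_t\rho_t\ge t^{-\gamma}.$$

*Then $\limsup_t\|x_t\|=\infty$ and $\limsup_t\|\nabla f(x_t)\|=1$ almost surely.*

For $p=2$ and $d=7$, this covers all vanishing schedules in which $\eta_t$ and $\rho_t$ are at least a constant times $1/t$. The theorems are proved in Appendices E–G. Appendix B gives a sharp quantitative counterpart for finite data sets.

## 3 CONCLUSION

With a shared batch and $d\ge3$, average smoothness guarantees almost sure last iterate convergence of SAM exactly when more than $d-1$ moments are controlled. Our divergent examples use nonconvex sample losses and infinitely many possible samples, and their iterates are unbounded. We do not claim that this behavior is typical of neural networks, or that the exponent in Theorem 3 is optimal.

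## A  Sharpness-Aware Minimization with a shared batch

Nam et al. (2023) do not specify whether their gradients $g_t$ and $g_{t+1/2}$ share a batch. They bound $\|g_t-g_{t+1/2}\|$ by $L\rho_t$, which is valid for a shared $L$-smooth batch. They also treat $g_{t+1/2}-\nabla f(x_{t+1/2})$ as a martingale difference, which is valid for an independent second batch.

Theorem 1(b) shows that their statement needs an additional hypothesis when the batch is shared. Theorem 1(a) supplies one, and it includes uniformly smooth samples, which satisfy every $(S_p)$.

Our convergence proof follows the outline of Nam et al. (2023) and Liu & Yuan (2022). It treats the perturbation as a summable error, as Khanh et al. (2024) do for deterministic SAM. The counterexamples use the classical logarithmic cutoff, which shows that points have zero capacity at the critical Sobolev exponent (see Evans & Gariepy, 1992, for background). The idea of making a query point encode the sample comes from generalization lower bounds (Amir et al., 2021; Schliserman et al., 2025). There the dimension grows with the sample size. In Appendix F, a batch of any size is encoded in fixed dimension while $(S_k)$ is preserved.

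## B  Finite data sets vs infinite data sets

If $\ell$ is uniform on $n$ losses, $(S_p)$ makes each of them $n^{1/p}L$-smooth. SAM then converges under (A.1)–(A.5), by Theorem 1(a). The threshold remains visible in the bias $\|\mathbb E\nabla\ell_0(x_{1/2})-\nabla f(x_0)\|$. For $p>d-1$, Lemma 1 bounds it by $c_{d,p}L\rho_0$, independently of $n$.

**Proposition 1.** *Let $1\le p<d-1$. Over problems uniform on $n$ losses and satisfying $(S_p)$, the worst-case bias of SAM with batch size one is $\Theta(L\rho_0\,n^{1/p-1/(d-1)})$, with constants depending only on $d$ and $p$.*

The proof is in Appendix H.

## C  DISCUSSION ABOUT ASSUMPTIONS

By Minkowski's inequality, batch averages inherit $(S_p)$, and for $C^2$ samples $(S_p)$ follows from $\sup_x[\nabla^2\ell(x)]_p\le L$. Batch averages also inherit (A.4). Since $(S_k)$ implies $(S_p)$ for $p\le k$, it is enough to construct counterexamples at $p=k$.

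The example for Corollary 2.1 uses only $\sum_t\eta_t=\infty$ from (A.5), and with high probability it keeps $\|\nabla f(x_t)\|$ constant. It therefore also excludes time-average and best-iterate guarantees. In particular, Theorem 1 of Mi et al. (2022), whose stated smoothness assumption concerns only $f$, needs a further hypothesis if it is read with a shared batch.

## D  AUXILIARY RESULTS

We use four known facts.

**(F1)** (Robbins & Siegmund, 1971.) Let $Y_t,P_t$ be nonnegative, integrable and adapted. Suppose $\mathbb E[Y_{t+1}\mid\mathcal F_t]\le(1+\beta_t)Y_t-P_t+q_t$ for summable constants $\beta_t,q_t\ge0$. Then almost surely $Y_t$ converges and $\sum_tP_t<\infty$.

**(F2)** (Orabona, 2020; Liu & Yuan, 2022.) Suppose that $b_t\ge0$, $\sum\eta_t=\infty$, $\sum\eta_tb_t^2<\infty$, and the vector series $\sum\eta_t\alpha_t$ converges. If $|b_s-b_t|\le L\sum_{i=t}^{s-1}\eta_ib_i+L\|\sum_{i=t}^{s-1}\eta_i\alpha_i\|$ for all $s>t$, then $b_t\to0$.

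**(F3)** (Williams, 1991, Chapter 12.) A square-integrable martingale converges almost surely on the event that the conditional variances of its increments are summable.

**(F4)** (Williams, 1991, Chapter 12.) If $E_t\in\mathcal F_{t+1}$ and $\sum_t\mathbb P(E_t\mid\mathcal F_t)=\infty$ almost surely, then almost surely infinitely many $E_t$ occur.

Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. We call the function in the next lemma a *spike*.

**Lemma 2.** *Let $0<r<R\le1$ with $\Lambda=\log(R/r)\ge1$. Let $q$ be smooth, with $q(0)=0$ and $\|\nabla q\|,\|\nabla^2q\|\le K$ on $\{\|y\|\le R\}$. There is a smooth $\psi$ that equals $q$ for $\|y\|\le r$, vanishes for $\|y\|\ge R$, and satisfies*

$$|\psi|\le\frac{cK}{\Lambda},\qquad\|\nabla\psi\|\le\|\nabla q\|+\frac{cK}{\Lambda},\qquad\|\nabla\psi(y)\|+\|\nabla^2\psi(y)\|\le\frac{cK}{\Lambda\max(\|y\|,r)}.\tag{3}$$

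*The constant $c$ depends only on the dimension.*

*Proof.* Put $\psi=\xi q$, where $\xi(y)=\chi(2-\Lambda^{-1}\log(R/\|y\|))$ and $\xi(0)=1$. The derivatives of $\xi$ vanish outside $r\le\|y\|\le R$, and there $\|\nabla^i\xi\|\le c\Lambda^{-1}\|y\|^{-i}$ for $i=1,2$. Since $\chi$ is Lipschitz and $\chi(2)=0$, for $\|y\|\le R$ we also have

$$\xi(y)\le\frac c\Lambda\log\frac R{\max(\|y\|,r)}\le\frac c{\Lambda\max(\|y\|,r)}.$$

Now apply the product rule and $|q(y)|\le K\|y\|$. $\square$

For a spike on $\mathbb R^k$, integrating (3) in polar coordinates gives

$$\int_{\mathbb R^k}\big(\|\nabla\psi\|+\|\nabla^2\psi\|\big)^k\le cK^k\Lambda^{1-k}.\tag{4}$$

When $k\ge2$, this tends to zero as $\Lambda\to\infty$.

## E  MISSING PROOF OF THEOREM 1

**Proof of Lemma 1**

Let $X(u)=\nabla\ell_t(x+\rho u)-\nabla\ell_t(x)$. This field is continuous, $X(0)=0$, and $[X(u)-X(v)]_p\le L\rho\|u-v\|$.

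If $k=0$, then $\mathcal T$ has two points and the claim is immediate. If $k=1$, it is a circle or a segment. The maximum of $\|X\|$ over a finite partition is at most its value at the first point plus the sum of the norms of consecutive increments. This has expectation at most $(1+2\pi)L\rho$. Refine the partition and use monotone convergence.

In general, take $2^{-j}$-nets $\mathcal N_j$ of $\mathcal T$ with at most $c2^{jk}$ points. Link each point of $\mathcal N_j$ to a nearest point of $\mathcal N_{j-1}$, where $\mathcal N_{-1}=\{0\}$. Bounding a maximum by an $\ell^p$ sum, the largest increment at level $j$ has expectation at most $c2^{jk/p}2^{-j}L\rho$. Hence

$$\mathbb E\max_{\mathcal N_J}\|X\|\le cL\rho\sum_{j=0}^J2^{j(k/p-1)}.\tag{5}$$

For $p>k$ the series converges. Continuity and Fatou's lemma finish the proof. $\square$

**Proof of part (a)**

Put $g_t=\nabla\ell_t(x_t)$ and $\Delta_t=\nabla\ell_t(x_{t+1/2})-g_t$. Since $\ell_t$ is independent of $\mathcal F_t$, Lemma 1 gives

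$$\mathbb E[\|\Delta_t\|\mid\mathcal F_t]\le cL\rho_t.\tag{6}$$

By (A.1), $f(x_{t+1})\le f(x_t-\eta_tg_t)+G\eta_t\|\Delta_t\|$. With $Y_t=f(x_t)-f^*$, smoothness and (A.4) yield

$$\mathbb E[Y_{t+1}\mid\mathcal F_t]\le\Big(1+\frac{LA}2\eta_t^2\Big)Y_t-\eta_t\|\nabla f(x_t)\|^2+\frac L2\big((1+B)G^2+C\big)\eta_t^2+cGL\eta_t\rho_t .$$

Cauchy–Schwarz gives $\sum\eta_t\rho_t<\infty$. By (F1), almost surely $Y_t$ is bounded and $\sum\eta_t\|\nabla f(x_t)\|^2<\infty$. Then $\sum\eta_t(g_t-\nabla f(x_t))$ converges almost surely by (A.4) and (F3). By (6), $\sum\eta_t\|\Delta_t\|<\infty$ almost surely. Apply (F2) with $b_t=\|\nabla f(x_t)\|$ and $\alpha_t=g_t-\nabla f(x_t)+\Delta_t$. Its increment condition follows from (A.2). $\square$

This argument also covers SGD, where $\Delta_t=0$. It covers SAM with an independent second batch as well: define $g_t$ and $\Delta_t$ using that batch, and (6) follows directly from $(S_1)$. So under (A.5), both methods converge on the problems of Theorem 1(b), Corollary 2.1 and Theorem 3.

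**Proof of part (b)**

Write $x=(s,w)\in\mathbb R\times\mathbb R^k$ and take

$$f(s,w)=\phi(s)+\sqrt{1+\|w\|^2},\qquad\phi(s)=\log(1+e^{-s}).$$

This function is convex and satisfies (A.1)–(A.3). Note that $-1<\phi'<0$ and that $|\phi'|$ decreases. The coordinate $s$ will act as a clock. At selected times, the ascent step will focus an open set of values of $w$ onto one point, where we place a spike.

*Step 1: times and slabs.* Let $T_t=\sum_{i<t}\eta_i$ and $D=3\sup_tm_t\cdot\sup_t\rho_t$. Starting from $a_1=0$, choose times $t_1<t_2<\cdots$ and endpoints $a_j$ recursively so that

$$\tfrac13|\phi'(a_j+4D)|\,T_{t_j}>a_j+3D+j,\qquad a_{j+1}=a_j+6D+j+2T_{t_j}.\tag{7}$$

Put $I_j^{(i)}=[a_j+iD,\,a_{j+1}-iD]$ for $0\le i\le3$. Choose smooth functions $\omega_j,\zeta_j:\mathbb R\to[0,1]$ such that:

- $\omega_j$ vanishes outside $I_j^{(0)}$ and equals $1$ on $I_j^{(1)}$;
- $\zeta_j$ vanishes outside $I_j^{(1)}$, equals $1$ on $I_j^{(2)}$, and has $|\zeta_j'|\le3/(2D)$.

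We use the same transition profiles for all $j$, so their first two derivatives are uniformly bounded.

*Step 2: the focusing functions.* Fix $j$ and abbreviate $(\eta,\rho,m)=(\eta_{t_j},\rho_{t_j},m_{t_j})$. Take a smooth $P_j:\mathbb R^k\to[0,\rho]$, compactly supported in $\{\rho/8<\|v\|<\rho\}$, with

$$P_j(v)=\sqrt{\rho^2-\|v\|^2}\quad\text{on }\mathcal A_j=\{\rho/4<\|v\|<\rho/2\}.$$

Let $\psi_j$ be a spike on $\mathbb R^k$ with $q(v)=(jm/\eta)\langle e_1,v\rangle$ and $R=\min(1,\rho/8)$. Define

$$H_j=m\kappa_jP_j+\psi_j$$

on $[-\rho,\rho]^k$ and extend it periodically. First choose $\kappa_j\in(0,|\phi'(a_{j+1})|]$ small, and then choose the parameter $\Lambda$ of the spike large. By (3) and (4), we can ensure that

$$|H_j|\le2m\rho\kappa_j,\qquad(2\rho)^{-k}\int_{[-\rho,\rho]^k}\big(\|\nabla H_j\|+\|\nabla^2H_j\|\big)^k\le1.\tag{8}$$

*Step 3: the samples.* Let $b$ be a primitive of $-\sum_j\kappa_j\omega_j$, so that $\phi'\le b'\le0$. Independently draw $\Theta_j$ uniformly from the period cube of $H_j$, a sign $\tau$ uniformly from $\{-1,0,1\}$, and one of two equally likely types. Set

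$$\ell(s,w)=\begin{cases}2f(s,w)-b(s)&\text{(type I)},\\ b(s)+\tau\sum_j\zeta_j(s)H_j(w+\Theta_j)&\text{(type II)}.\end{cases}$$

The sums are locally finite, so every sample is $C^\infty$. Since $\mathbb E\tau=0$, we have $\mathbb E\ell=f$ and $\mathbb E\nabla\ell=\nabla f$. By (8), $[\nabla\ell(x)]_k$ and $[\nabla^2\ell(x)]_k$ are bounded uniformly in $x$. Thus $(S_k)$ holds, and the variance is bounded because $k\ge2$.

*Step 4: the clock.* By (8), $|\zeta_j'H_j|\le\kappa_j\omega_j$. Therefore

$$-2\le\partial_s\ell\le\phi'\ \text{ for type I},\qquad-2\le\partial_s\ell\le0\ \text{ for type II}.$$

So $s_t$ is nondecreasing and $s_t\le s_0+2T_t$.

Let $\beta_i$ be the fraction of type I samples in batch $i$, and put $Z_t=\sum_{i<t}\eta_i\beta_i$. By (F3), $Z_t-T_t/2$ converges almost surely, so $Z_t\ge T_t/3$ eventually. If $s_t\le a$, then $s_{i+1/2}\le a+D$ for all $i<t$, which gives

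$$s_t-s_0\ge|\phi'(a+D)|\,Z_t .$$

For large $j\ge|s_0|$, the first part of (7) therefore excludes $s_{t_j}\le a_j+3D$. The second part gives $s_{t_j}\le a_{j+1}-3D$. Thus, almost surely, $s_{t_j}\in I_j^{(3)}$ for all large $j$.

*Step 5: the jumps.* Let $t=t_j$ and keep the abbreviations of Step 2. Consider the event that:

- the whole batch has type II;
- the first sample has $\tau=1$ and all the others have $\tau=0$;
- for the first sample, $w_t+\Theta_j$ is congruent modulo the periods to some $v\in\mathcal A_j$.

Its conditional probability given $\mathcal F_t$ is $c_k6^{-m}$ for a constant $c_k>0$. The batch sizes are bounded, so by (F4) it occurs for infinitely many $j$ almost surely.

On this event, if $s_t\in I_j^{(3)}$, then

$$\nabla\ell_t(x_t)=-\kappa_j\Big(1,\frac v{\sqrt{\rho^2-\|v\|^2}}\Big),\qquad x_{t+\frac12}-x_t=-\Big(\sqrt{\rho^2-\|v\|^2},\,v\Big).$$

Hence $s_{t+1/2}\in I_j^{(2)}$, and $w_{t+1/2}+\Theta_j$ is congruent to $0$, the center of the spike. The second gradient has $w$-component $(j/\eta)e_1$, so $w_{t+1}=w_t-je_1$.

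These jumps are unbounded, and therefore $\limsup_t\|w_t\|=\infty$ almost surely. Both conclusions follow from the formula for $f$. $\square$

## F  MISSING PROOF OF THEOREM 2

We first control one step. Each sample writes one digit of the ascent direction at a randomly chosen scale. It also places a spike at every location compatible with its own digit. If the scales in a batch are distinct, the ascent point lies in a spike of every sample at once.

**Lemma 3.** *Let $k\ge2$, $f\in C^\infty$, $\rho>0$, $m\ge1$, $V\in\mathbb R^d$ and $\epsilon\in(0,1)$. Suppose $y=z+\rho\Phi(\nabla f(z))\ne z$, and let $U,U'$ be disjoint open balls centered at $z,y$. There is a random $h\in C_c^\infty(U\cup U')$, taking finitely many values, such that $\mathbb Eh=0$ and, for all $x$,*

$$[\nabla h(x)]_k+[\nabla^2h(x)]_k\le\epsilon,\qquad\|\nabla h(x)\|\le\|V-\nabla f(y)\|+\epsilon .$$

*Moreover, with probability at least $1-\epsilon$, a step from $z$ with radius $\rho$ and $m$ independent copies of $f+h$ has its ascent point in $U'$ and its second gradient equal to $V$.*

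*Proof.* Put $\pi_0=\epsilon/(2m)$ and $\theta=\pi_0\epsilon/2$. Identify $\mathbb R^k$ isometrically with $\nabla f(z)^\perp$ for SAM, and with $\mathbb R^d$ for USAM. The map

$$\Gamma(a)=z+\rho\Phi(\nabla f(z)+a),\qquad a\in\mathbb R^k,$$

has $\Gamma(0)=y$ and an injective derivative at $0$. So for some $\mu\ge1$ and all $a,a'$ near $0$,

$$\mu^{-1}\|a-a'\|\le\|\Gamma(a)-\Gamma(a')\|\le\mu\|a-a'\|.\tag{9}$$

*Step 1: digits and spikes.* Fix an integer $N\ge m^2/\epsilon$. We will choose a small $\lambda_0>0$ and then large integers $M_1,\dots,M_N$, in that order. Put $\lambda_n=\lambda_{n-1}/M_n$ and

$$\mathcal G_n=[0,\lambda_0)^k\cap\lambda_n\mathbb Z^k,\qquad\mathcal D_n=[0,\lambda_{n-1})^k\cap\lambda_n\mathbb Z^k .$$

Every point of $\mathcal G_n$ is uniquely the sum of a point of $\mathcal G_{n-1}$ and a digit in $\mathcal D_n$.

For $u\in\mathcal G_n$, let $\psi_{n,u}$ be the spike on $\mathbb R^d$ centered at $\Gamma(u)$ that is obtained from the function

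$$x\mapsto\langle V,x-\Gamma(u)\rangle-f(x)+f(\Gamma(u))$$

with parameters

$$R_n=\frac{\lambda_{n-1}}{3\mu},\qquad r_n=\mu\sqrt k\,\lambda_n,\qquad\Lambda_n=\log\frac{M_n}{3\mu^2\sqrt k}.$$

Within distance $r_n$ of $\Gamma(u)$, the gradient of $f+\psi_{n,u}$ is $V$.

Fix $\zeta\in C_c^\infty(U)$ equal to $1$ near $z$. Draw $n$ uniformly from $\{1,\dots,N\}$, then $a$ uniformly from $\mathcal D_n$, and set

$$\tilde h(x)=m\langle a,x-z\rangle\zeta(x)+\sum_{u\in a+\mathcal G_{n-1}}\psi_{n,u}(x).\tag{10}$$

Choose $\lambda_0\le1$ so small that:

- (9) holds on $[0,\lambda_0]^k$;
- the first two derivatives of the first term of (10) have norm at most $\theta$;
- the closed ball of radius $(\mu\sqrt k+1)\lambda_0$ about $y$ lies in $U'$, and $\|\nabla f-\nabla f(y)\|\le\theta/2$ on it.

This ball contains the supports of all spikes. The centers in (10) are at least $3R_n$ apart, so the spikes of one sample have disjoint supports. One constant $K$ in Lemma 2, depending only on $f,V,U'$, serves for all spikes. For large $M_n$, (3) therefore gives

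$$\|\nabla\tilde h\|\le\|V-\nabla f(y)\|+\theta.\tag{11}$$

*Step 2: moments.* Fix $x\in U'$ and $i\in\{1,2\}$. Since the supports within one sample are disjoint,

$$\mathbb E\big[\|\nabla^i\tilde h(x)\|^k\mid n\big]=M_n^{-k}\sum_{u\in\mathcal G_n}\|\nabla^i\psi_{n,u}(x)\|^k .$$

For $s\ge r_n$, (9) shows that at most $(3\mu s/\lambda_n)^k$ points $u\in\mathcal G_n$ satisfy $\|\Gamma(u)-x\|\le s$. Split the sum according to this distance, into the ball of radius $r_n$ and $O(\Lambda_n)$ dyadic shells reaching $R_n$. By (3), each piece contributes at most $c(\Lambda_n\lambda_n)^{-k}$, with $c$ depending only on $d,K,\mu$. Hence

$$\mathbb E\big[\|\nabla^i\tilde h(x)\|^k\mid n\big]\le c\,\lambda_{n-1}^{-k}\Lambda_n^{1-k}.$$

The number $\lambda_{n-1}$ is fixed before $M_n$, and $k\ge2$. We can therefore choose $M_1,\dots,M_N$ successively so that each right side is at most $\theta^k$. Together with the bound on $U$, this gives

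$$[\nabla\tilde h(x)]_k\le\theta,\qquad[\nabla^2\tilde h(x)]_k\le\theta\qquad\text{for all }x.\tag{12}$$

*Step 3: every sample is hit.* Draw $m$ independent pairs $(n_i,a_i)$. The levels $n_i$ are distinct with probability at least $1-m^2/(2N)\ge1-\epsilon/2$. Assume that they are.

The first batch gradient is $\nabla f(z)+\bar a$ with $\bar a=\sum_ia_i$, so the ascent point is $\Gamma(\bar a)$. Every coordinate of a level $n$ digit lies in $[0,\lambda_{n-1}-\lambda_n]$. Put $u_i=\sum_{j:\,n_j\le n_i}a_j$. Telescoping gives

$$\bar a\in[0,\lambda_0)^k,\qquad u_i\in a_i+\mathcal G_{n_i-1},\qquad\bar a-u_i\in[0,\lambda_{n_i})^k .$$

So sample $i$ contains the spike centered at $\Gamma(u_i)$, and $\|\Gamma(\bar a)-\Gamma(u_i)\|<r_{n_i}$ by (9). The ascent point lies in $U'$, and every sample loss has gradient $V$ there.

*Step 4: centering.* Using an independent coin, let $h=\tilde h$ with probability $1-\pi_0$, and let $h=-\frac{1-\pi_0}{\pi_0}\mathbb E\tilde h$ otherwise. Then $\mathbb Eh=0$. By (12), the first two derivatives of the exceptional sample have norm at most $\theta/\pi_0=\epsilon/2$. With (11) and (12), this proves the stated bounds. A batch contains the exceptional sample with probability at most $\epsilon/2$, so Step 3 applies with probability at least $1-\epsilon$. $\square$

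**Proof of Theorem 2**

The points $z_t,y_t$ are distinct and tend to infinity. Hence they are the centers of a locally finite family of pairwise disjoint open balls $U_t,U_t'$. Apply Lemma 3 at each time, with $V=V_t$ and $\epsilon=\delta2^{-t-1}$. Let $h=\sum_th_t$ be the sum of independent copies of the resulting functions.

This sum is locally finite and has disjoint supports, so it is smooth, centered, and satisfies the required bounds. If $x_t=z_t$, then with conditional probability at least $1-\delta2^{-t-1}$ both queries lie in $U_t\cup U_t'$ and $x_{t+1}=z_t-\eta_tV_t=z_{t+1}$. Summing the failure probabilities proves the theorem. $\square$

**Proof of Corollary 2.1**

Suppose $k\le1$ or $p>k$. For SAM, apply Theorem 1(a). For USAM, the perturbation has norm at most $(G+\sigma)\rho_t$. Lemma 1 for the ball then gives (6) with a different constant, and the same proof applies. So $\gamma^*=0$.

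For every $p$, the second gradient differs from $\nabla f(x_t)$ by at most $\sigma+o(1)$. Once $\eta_t\le1/L$, smoothness gives

$$f(x_{t+1})\le f(x_t)-\frac{\eta_t}2\Big(\|\nabla f(x_t)\|^2-(\sigma+o(1))^2\Big).$$

By (A.3) and $\sum\eta_t=\infty$, we obtain $\liminf_t\|\nabla f(x_t)\|\le\sigma$. Hence $\gamma^*\le\sigma$.

Finally, let $k\ge2$, $p\le k$ and $0<\gamma<\sigma$. Take $f(x)=F(\langle e_1,x\rangle)$, where $F$ is smooth and convex and $F(s)=\gamma|s|$ for $|s|\ge1$. For $\nu\in(0,\sigma-\gamma)$, set

$$z_t=\Big(2+\nu\sum_{i<t}\eta_i\Big)e_1 .$$

Then $y_t-z_t$ is a positive multiple of $e_1$ that does not depend on $\nu$. A coincidence between two points with different time indices determines at most one value of $\nu$. Choose $\nu$ outside this countable set.

Since $\|V_t-\nabla f(y_t)\|=\nu+\gamma<\sigma$, Theorem 2 with small $\delta$ gives an admissible problem. With probability at least $1-\delta$, the loss increases to infinity and $\|\nabla f(x_t)\|=\gamma$ for every $t$. Letting $\gamma\uparrow\sigma$ completes the proof. $\square$

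## G  MISSING PROOF OF THEOREM 3

Take $P\in C_c^\infty(\{1/4<\|v\|<3\})$ with $P(v)=-\|v\|$ for $1/2\le\|v\|\le5/2$. For $0<\theta\le1/8$, define

$$H_\theta(v)=P(v)+\theta^{1-d/p}\langle e_1,v\rangle\,\chi(\|v\|/\theta)$$

on $[-3,3]^d$ and extend it periodically. The second term and its first two derivatives are $O(\theta^{-d/p})$, and its support has volume $O(\theta^d)$. So $H_\theta$, $\nabla H_\theta$ and $\nabla^2H_\theta$ are bounded in $L^p([-3,3]^d)$ uniformly in $\theta$.

With probability $1/2$, let $\ell=2f$. Otherwise let

$$\ell(x)=\tau r^2H_\theta(x/r+\Theta).$$

Here $\tau$, $\Theta$ and $(r,\theta)$ are independent. The sign $\tau$ is uniform on $\{-1,0,1\}$ and $\Theta$ is uniform on $[-3,3]^d$. The pair $(r,\theta)$ equals $(2^{-j},2^{-i})$ with probability proportional to $(1+j)^{-2}i^{-2}$, for $j\ge0$ and $i\ge3$. Since $r\le1$ and $p\ge2$, the $L^p$ bounds give integrability, bounded variance and $(S_p)$. The symmetry of $\tau$ gives unbiasedness.

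Now fix a schedule as in the theorem, and choose $\beta\in(0,1)$ with $\beta(d/p-1)>\gamma$. For large $t$, take the dyadic numbers satisfying

$$r\le\rho_t<2r,\qquad t^{-\beta}\le\theta<2t^{-\beta}.$$

Both indices are $O(\log t)$, because $\rho_t\ge t^{-\gamma}$. Let $E_t$ be the event that:

- all samples are of the second kind, and all but the first have $\tau=0$;
- the first sample has $\tau=1$ and these values of $r,\theta$;
- for that sample, the representative $v\in[-3,3]^d$ of $x_t/r+\Theta$ satisfies $\big|\|v\|-\rho_t/r\big|<\theta$.

Given $\mathcal F_t$, the point $v$ is uniform, so $\mathbb P(E_t\mid\mathcal F_t)\ge ct^{-\beta}/\log^4t$. By (F4), infinitely many $E_t$ occur almost surely.

On $E_t$, the ascent direction is $-v/\|v\|$. The ascent point is represented by $v-(\rho_t/r)v/\|v\|$, whose norm is less than $\theta$. Consequently,

$$\|x_{t+1}-x_t\|=\frac{\eta_t\,r\,\theta^{1-d/p}}{m_t}\ge c\,t^{\beta(d/p-1)-\gamma}.$$

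The right side tends to infinity, so the iterates are unbounded. Finally, $\|\nabla f(x)\|=\|x\|/\sqrt{1+\|x\|^2}$, which gives the second claim. $\square$

## H  MISSING PROOF OF PROPOSITION 1

By translation and scaling, assume $x_0=0$ and $L=\rho_0=1$. Recall that $k=d-1>p$.

For the upper bound, the field $X$ in the proof of Lemma 1 is $n^{1/p}$-Lipschitz. By (5), the bias is at most

$$\mathbb E\sup_{\mathcal T}\|X\|\le c\,2^{J(k/p-1)}+n^{1/p}2^{-J}.$$

Choosing $n^{1/k}\le2^J<2n^{1/k}$ gives $O(n^{1/p-1/k})$.

For the lower bound, choose unit vectors $u_1,\dots,u_n$ at pairwise distances greater than $4\epsilon$, where $\epsilon=c_dn^{-1/k}\le1/8$. Let the $i$-th loss be

$$c\,\langle u_i,x\rangle\,\chi(\|x\|/2)+c\,n^{1/p}\epsilon\,\langle e_1,x-u_i\rangle\,\chi(\|x-u_i\|/\epsilon).$$

The first terms have Hessians of norm $O(c)$. The second terms have disjoint supports and Hessians of norm $O(cn^{1/p})$. So $(S_p)$ holds with $L=1$ for a small constant $c$.

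The $i$-th gradient at $0$ is $cu_i$, so the ascent point is $u_i$. The gradient there is $cu_i+cn^{1/p}\epsilon\,e_1$. The bias is therefore $cn^{1/p}\epsilon=\Omega(n^{1/p-1/k})$. $\square$
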